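# Learning with Faulty Synapses: Random Backpropagation and the Capacity of the Deep Learning Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a physical neural system, error information must reach every deep synapse over a learning channel. Simulations show that the signal sent to a neuron can be scrambled by fixed random weights at little cost, but that learning collapses when the signal sent to each synapse is scrambled separately. We account for this contrast with a capacity theorem. Suppose that each synapse receives the signal of its neuron multiplied by a fixed random gain $g$, with $E(g)\ge0$. We consider non-linear networks with isotropic inputs, whose first hidden layer is much narrower than the input and holds most of the weights. The largest number of targets per weight for which a learning rule can reduce every error vector is asymptotically
$$\kappa=\sup_\gamma E\Big(\frac{\gamma g}{1+\gamma g}\Big),$$
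where $\gamma$ must keep $1+\gamma g$ positive. If a fraction $0<p\le1/2$ of the signs are reversed, then $\kappa=\frac12-\sqrt{p(1-p)}$. The upper bound holds simultaneously for all settings of the weights. In sufficiently narrow networks it holds for all transfer functions and all linear learning channels, even those that know the faults. The bound is attained by random backpropagation. For backpropagation, and for random backpropagation with one hidden layer and one output, learning above capacity almost never converges to a solution.

## 1 Introduction

It has long been asked how a brain or a circuit could supply its deep synapses with the information that gradient descent requires. Baldi and Sadowski [1] called the pathway that does this the learning channel, and compared algorithms by the number of gradient bits they deliver per weight and per operation. This channel can be surprisingly crude. In random backpropagation (RBP), errors travel backwards through fixed random matrices [15]. In its skipped version (SRBP), they are sent directly to each layer [2, 19].

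Baldi, Sadowski, and Lu [2] asked how far the signal can be degraded. In their simulations it survives: (1) random weights; (2) sparse connections; (3) low precision; and (4) dropout. However, they also report that learning fails completely when each synapse, rather than each neuron, has its own random feedback weight [2, Section 4.2, item 7]. Thus the last leg of the channel, from the neuron to the synapse, appears to be fragile in a way that the rest is not. Our goal is to determine how much can be learned over such a channel, and whether a network can code around its faults.

Existing theory does not answer this question. Analyses of RBP treat linear networks [2, 10, 11], very wide networks [25], or teacher-student models [22], and assume that the synapses of a neuron share one signal. Studies of imperfect plasticity [8, 21, 26] concern noise that varies from one update to the next, rather than permanent faults. Storage capacity theorems [4, 7, 16] count what the forward weights can represent. Bounds on the tangent kernel [5, 18] concern exact gradients, where the relevant matrix is automatically positive semidefinite.

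For one linear neuron, the threshold $\kappa$ can be read from classical results [13, 24]. Our main result is that neither additional neurons, additional layers, nor a better channel can improve on this rate. The difficulty is that the network has at least as many free parameters as there are gains, and may tune all of them to the faults. We first define the model and evaluate $\kappa$ in a few cases. We then prove that RBP attains it, and that it cannot be exceeded.

## 2 Setting, Notations, and the Noisy Learning Channel

We use fully connected layered architectures $\mathcal A[N_0,\ldots,N_L]$ with linear outputs and quadratic error. Let $d=N_0$ and $N=N_1$. The first layer has $W=Nd$ weights $w_{ij}$, and $W'$ is the number of all other parameters, including any biases.

There are $M$ inputs $x(\mu)\in\mathbb R^d$, hence $n=MN_L$ scalar targets. These are indexed by pairs $\alpha=(\mu,l)$, and we write $x_\alpha=x(\mu)$. The error vector is $e=T-O\in\mathbb R^n$.

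The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. A symmetric matrix is decomposed into its positive and negative parts as $H=H_+-H_-$. "With high probability" means with probability tending to one as $d\to\infty$.

### 2.1 From the Output to the Neuron

Let $S_i(\mu)$ be the total input of neuron $i$ in the first hidden layer, and let $u_{\alpha i}=\partial O_\alpha/\partial S_i(\mu)$. A linear learning channel sends this neuron a signal
$$R_i(\mu)=\sum_l v_{(\mu,l),i}\,e_{(\mu,l)}.$$
Backpropagation (BP) has $v=u$. RBP computes $v$ by the same recursion, with fixed random matrices in place of the transposed forward matrices. SRBP has $v_{(\mu,l),i}=f'(S_i(\mu))c_{il}$, where $f$ is the transfer function and $c$ is fixed and random.

### 2.2 From the Neuron to the Synapse

Synapse $(i,j)$ receives $g_{ij}R_i$. The gains $g_{ij}$ are drawn once, as independent copies of a variable $g$ taking finitely many values in $[-1,1]$. We take $E(g)\ge0$; the opposite case is obtained by reversing all the signals. Gains, inputs, and random feedback matrices are mutually independent. Batch learning is given by
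$$\frac{dw_{ij}}{dt}=g_{ij}\sum_\mu R_i(\mu)x_j(\mu).$$

The other parameters may follow any rule that is linear in $e$. Under BP, RBP, or SRBP, they follow the corresponding algorithm, with arbitrary fixed gains in $[-1,1]$. By the chain rule,
$$\frac{de}{dt}=-Ke,\qquad K_{\alpha\beta}=\sum_{i,j}g_{ij}\,u_{\alpha i}v_{\beta i}\,x_{\alpha j}x_{\beta j}+K'_{\alpha\beta},\qquad \operatorname{rank}K'\le W'. \tag{1}$$

We call a state of the network *corrective* if $e^TKe>0$ for every $e\ne0$. This is the usual requirement that the update be within 90 degrees of the negative gradient, imposed for every error that may occur on the training set. It is a requirement on a single state, which may be chosen freely.

### 2.3 The Capacity

Let $\mathcal I$ be the open interval of all $\gamma$ such that $1+\gamma s>0$ for every value $s$ of $g$. Define
$$\varphi(\gamma)=E\Big(\frac{\gamma g}{1+\gamma g}\Big),\qquad \kappa=\sup_{\gamma\in\mathcal I}\varphi(\gamma)\in[0,1].$$
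We will use the elementary relations
$$E\Big(\frac1{1+\gamma g}\Big)=1-\varphi(\gamma),\qquad \varphi(\gamma)\le\gamma E(g). \tag{2}$$

The upper bound is proved for $d\to\infty$ and $W'=o(W)$, in either of two regimes.

- **Regime A:** $N^2\log d=o(d)$. The depth and the transfer functions are arbitrary. So are the coefficients $v$, which may depend on the weights, the data, and the gains.
- **Regime B:** $N\log d=o(d)$. The depth is bounded, and the transfer function is a fixed piecewise polynomial with finitely many pieces, for instance the rectified linear function. Any fixed convention is allowed for $f'$ at the break points. The channel is BP, RBP, or SRBP.

## 3 Observations

**Fact 1:** If $g\ge0$, letting $\gamma\to\infty$ gives $\kappa=\Pr(g>0)$. Thus mismatched magnitudes cost nothing, and a disconnected synapse costs only itself.

**Fact 2:** Suppose $g=-1$ with probability $p\in(0,1/2]$, and $g=1$ otherwise. By the Cauchy-Schwarz inequality,
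$$1-\kappa=\min_{|\gamma|<1}\Big(\frac{1-p}{1+\gamma}+\frac p{1-\gamma}\Big)=\frac{(\sqrt{1-p}+\sqrt p)^2}{2}.$$
Hence $\kappa=\frac12-\sqrt{p(1-p)}$. *Any fixed positive fraction of reversed synapses, however small, destroys more than half of the capacity.*

**Fact 3:** By Equation 2 and $\varphi'(0)=E(g)$, we have $\kappa=0$ exactly when $E(g)=0$. This covers the rule that fails in [2], when each synapse has its own centered, finitely valued feedback weight from each output. Indeed, restricting the errors to one output gives a principal submatrix of the form in Equation 1, with these weights as gains.

## 4 Mathematical Analysis

### 4.1 General Considerations

We proceed from one neuron to general architectures, using three published results.

**Escape theorem [13].** Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^d$, and let $\omega=E\sup_{y\in\mathcal T}\xi\cdot y$ with $\xi$ standard Gaussian. If $\omega<a=k/\sqrt{k+1}$, a uniformly random subspace of codimension $k$ misses $\mathcal T$ with probability at least $1-3.5e^{-(a-\omega)^2/18}$.

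**Concentration of rotations [17, Chapter 5].** Let $Q$ be uniform on $SO(d)$, with $d\ge3$, and let $h$ be $\ell$-Lipschitz for the Frobenius norm. For an absolute constant $c>0$,
$$\Pr\big(|h(Q)-Eh(Q)|\ge t\big)\le2e^{-cdt^2/\ell^2}. \tag{3}$$
In particular, the variance of $h(Q)$ is $O(\ell^2/d)$.

**Warren's bound [12, 27].** A family of $m$ real polynomials of degree at most $q\ge1$ in $D$ variables has at most $(22qm)^D$ sign patterns in $\{-,0,+\}^m$.

### 4.2 The Single Neuron: $\mathcal A[d,1]$

**Lemma 1:** Fix $0<\epsilon<\kappa$, and take $m\le(\kappa-\epsilon)d+1$ independent standard Gaussian inputs. There is $c>0$ such that, for large $d$, the matrix
$$K_i=\Big(\sum_jg_{ij}x_j(\mu)x_j(\nu)\Big)_{\mu,\nu\le m}$$
is positive definite with probability at least $1-e^{-cd}$.

**Proof:** It suffices to show that the span of the inputs misses the set $\mathcal T$ of unit vectors $y$ with $\sum_jg_{ij}y_j^2\le0$. Choose $\gamma\in\mathcal I$ with $\varphi(\gamma)>\kappa-\epsilon/2$. Then $\gamma>0$ by Equation 2. On $\mathcal T$ we have $\sum_j(1+\gamma g_{ij})y_j^2\le1$, so the Cauchy-Schwarz and Jensen inequalities give
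$$\omega^2\le\sum_j\frac1{1+\gamma g_{ij}}.$$
By Hoeffding's inequality, this is at most $(1-\kappa+3\epsilon/4)d$, except with exponentially small probability. The span is uniformly distributed and has codimension at least $(1-\kappa+\epsilon)d-1$. The escape theorem applies. ∎

### 4.3 Adding Width and Depth: $\mathcal A[d,N,2N,N_L]$ and $\mathcal A[d,N,1]$

**Theorem 1:** [Achievability] Let the inputs be independent standard Gaussian vectors, let $N\le d$, and fix $\epsilon>0$. Let $f$ be $\tanh$ or $\max(-1,\min(1,\cdot))$, with biases in the output layer only. Use BP, or use RBP or SRBP with feedback weights having a joint density. Assume either:

1. the architecture is $\mathcal A[d,N,2N,N_L]$, $N_L$ divides $N$, and $n\le(\kappa-\epsilon)W$; or
2. the architecture is $\mathcal A[d,N,1]$, $N$ is even, and $n\le(\min(\kappa,\frac12)-\epsilon)W$.

Then there is a non-empty open set of initial weights, chosen without knowledge of the gains or the targets, with the following property. With high probability, all its states are corrective and, for all targets in $[-1,1]^n$, learning from any of them converges exponentially fast to weights with zero error.

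**Proof:** We give each neuron its own block of examples by means of a hyperplane, as in Baum's construction [4]. We then enlarge the output weights, as in lazy training [6].

*Reduction to a saturated network.* Write the weight vector of neuron $i$ as $\lambda h_i+y_i$, with $h_i$ fixed. Write the parameters of the output layer as $B$ times rescaled parameters, with $B\ge1$. Let $\theta$ collect the $y_i$, the other hidden weights, and the rescaled output parameters. Put $q=1$ for BP and $q=0$ otherwise. Then
$$O=B\,O_\lambda(\theta),\qquad K=B^{q+1}K^{\rm hid}_\lambda(\theta)+K^{\rm top}_\lambda(\theta).$$

As $\lambda\to\infty$, neuron $i$ saturates, with vanishing derivative, on every example with $h_i\cdot x(\mu)\ne0$. Near the points $\theta_0$ constructed below, no unit is at a break point of $f$. There $O_\lambda$, $K_\lambda^{\rm hid}$, and $K_\lambda^{\rm top}$ converge uniformly to continuous limits, and $\|d\theta/dt\|\le CB^q\|e\|$ with $C$ independent of $\lambda$ and $B$.

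Suppose that
$$O_\infty(\theta_0)=0\quad\text{and}\quad e^TK_\infty^{\rm hid}(\theta_0)e>0\ \text{ for }e\ne0. \tag{4}$$
Then there are $a,\rho>0$ such that $e^TKe\ge aB^{q+1}\|e\|^2$ on the ball of radius $\rho$ about $\theta_0$, for all large $\lambda$ and $B$. Inside this ball, $\|e\|$ decays at rate at least $aB^{q+1}$, and $\theta$ travels a total distance of at most $C\|e(0)\|/(aB)$.

Choose $B$ so that $2C\sqrt n/(aB)<\rho/2$, and then $\lambda$ so that $B\|O_\lambda(\theta_0)\|<\sqrt n$. A trajectory starting close enough to $\theta_0$ has $\|e(0)\|\le2\sqrt n$. It never leaves the ball, and converges as claimed. It remains to arrange Equation 4.

*Case 1.* Split the first layer into groups of $N_L$ neurons, and assign to each group a block of at most $(\kappa-\epsilon)d+1<d$ examples. By Lemma 1 and a union bound, with high probability every neuron has a positive definite matrix $K_i$ on its block.

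Take $y_i=0$, and choose $h_i\ne0$ orthogonal to the inputs of the block, using those inputs only. Almost surely it is orthogonal to no other input. At $\lambda=\infty$, the activity $O^1_i$ is therefore $0$ on the block and $\pm1$ elsewhere.

Attach to neuron $i$ two units of the second layer, with incoming weights $\Lambda$ and $2\Lambda$ from $i$ and $0$ from all other neurons. Choose their output weights so that
$$O_\infty=\sum_ib_i\,\psi(O_i^1),\qquad \psi(s)=\frac{f(2\Lambda s)}{f(2\Lambda)}-\frac{f(\Lambda s)}{f(\Lambda)},$$
with vectors $b_i\in\mathbb R^{N_L}$ to be specified. Since $\psi(0)=\psi(\pm1)=0$, the output vanishes. Also $\psi'(0)/\Lambda\to1$ as $\Lambda\to\infty$.

Take $B=1$, and regard the coefficients $u$ and $v$ of neuron $i$ on one example as vectors in $\mathbb R^{N_L}$. Both vanish off its block. On the block, $u=\psi'(0)b_i$.

- For BP, let the $b_i$ in each group form the standard basis.
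- For SRBP, $v=c_i$ on the block. Take $b_i=c_i$.
- For RBP, $v$ converges on the block as $\Lambda\to\infty$, because only the $2N_L$ units attached to the group keep a non-zero derivative. Take $b_i$ to be the limit. Within a group, these limits are the rows of the product of an $N_L\times2N_L$ and a $2N_L\times N_L$ feedback matrix.

In all cases, the $b_i$ of a group form a basis almost surely. The contribution of the second layer to $K_\infty^{\rm hid}$ is bounded in $\Lambda$. Thus $\Lambda^{-q-1}K_\infty^{\rm hid}$ converges to a block diagonal matrix with positive definite blocks $\sum_{i\in\text{group}}K_i\otimes b_ib_i^T$. Equation 4 holds for large $\Lambda$.

*Case 2.* Divide the examples evenly into one block per neuron, so that again all the $K_i$ are positive definite with high probability. Arrange the neurons in pairs $(i,i')$. The two blocks of a pair contain fewer than $d$ inputs, and we choose $h_i=-h_{i'}$ orthogonal to them as before. Choose $y_i$ so that $y_i\cdot x$ equals $0$ on block $i$ and $\Lambda$ on block $i'$, and choose $y_{i'}$ symmetrically.

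Take output weights $b_i=1$ and output bias $-f(\Lambda)$. A pair contributes $f(\Lambda)$ on its own examples and $0$ elsewhere, so $O_\infty=0$. For RBP, which here coincides with SRBP, multiply $(h_i,y_i,b_i)$ by the sign of $c_i$. This preserves the output because $f$ is odd. As $\Lambda\to\infty$, $K_\infty^{\rm hid}$ converges to $\bigoplus_i|c_i|K_i$, with $c_i=1$ for BP. Equation 4 follows.

In both cases, only finitely many arrays $(g_{ij})$ make all the $K_i$ positive definite, and the estimates are uniform in the remaining gains. Hence a single choice of $\Lambda$, $B$, $\lambda$, and the neighborhood serves for all of them. ∎

### 4.4 The General Case: $\mathcal A[N_0,\ldots,N_L]$

We now come to the converse. It applies to Gaussian inputs, and more generally to any data set presented in a random orientation.

**Theorem 2:** [Converse] Assume Regime A or B, and assume that the joint law of the inputs is invariant under a common rotation. Fix $\epsilon>0$ and let $n\ge(\kappa+\epsilon)W$. Then with high probability no state of the network is corrective.

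**Proof:** Correctiveness passes to principal submatrices of $K$. We may therefore take $\epsilon<1$ and keep only $n=\lceil(\kappa+\epsilon)W\rceil$ of the targets.

*Trivial Case:* If $g\ge0$, the rank of $K$ is at most $W'$ plus the number of non-zero gains. With high probability this is $(\kappa+o(1))W<n$, so $K$ is singular.

*General Case:* From now on $g$ takes both signs, so that $\mathcal I$ is bounded.

**Derivation of the Geometric Problem.** Give the space $\mathbb R^{2N}\otimes\mathbb R^d$ two coordinates for each synapse $a=(i,j)$, one for $u$ and one for $v$. Define
$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad G=\bigoplus_ag_a\sigma,\qquad z_\alpha=(u_{\alpha i},v_{\alpha i})_{i\le N}\otimes x_\alpha .$$
If $Z$ has columns $z_\alpha$, Equation 1 gives
$$2e^T(K-K')e=(Ze)^TG(Ze). \tag{5}$$
A corrective state thus produces a large subspace on which $G$ is positive.

Let $D_i$ be the diagonal matrix equal to $1$ on the $u$-coordinates of neuron $i$, to $-1$ on its $v$-coordinates, and to $0$ elsewhere. For an orthogonal projector $P$, we measure negativity and imbalance by
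$$F(P,G)=\operatorname{Tr}(PGP)_-,\qquad \beta(P)=\sum_i|\operatorname{Tr}(PD_i)|.$$

The first lemma treats a subspace chosen independently of the gains. It uses the leave-one-out method of random matrix theory, and it is where $\kappa$ enters. The next two lemmas remove the independence.

**Lemma 2:** For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and the law of $g$, such that every deterministic projector $P$ satisfies
$$\operatorname{rank}P\le(\kappa+\epsilon)W+C\,E_GF(P,G)+2\sum_a\beta_a .$$
Here $P_a$ is the $2\times2$ diagonal block of $P$ at synapse $a$, and $\beta_a=|(P_a)_{11}-(P_a)_{22}|$.

**Proof:** Take a matrix whose columns form an orthonormal basis of the range of $P$, and let $V_a^T$ be its two rows at synapse $a$. Then $\sum_aV_aV_a^T=Id$ and $V_a^TV_a=P_a$. The restriction of $G$ is $H=\sum_ag_aV_a\sigma V_a^T$, with $\|H\|\le1$ and $F=\operatorname{Tr}H_-$.

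Choose $\delta\in(0,1)$ so that $\eta=\sqrt{2\delta}$ satisfies $\eta|\gamma|\le\min(1,\epsilon/4)$ on $\mathcal I$. Put
$$X=(H_++\delta\,Id)^{-1},\qquad Y_a=V_a^TXV_a .$$
Since $X^{-1}=H+H_-+\delta\,Id$ and $XH_-=H_-/\delta$,
$$\operatorname{rank}P=\sum_a\big[g_a\operatorname{Tr}(\sigma Y_a)+\delta\operatorname{Tr}Y_a\big]+F/\delta. \tag{6}$$

For $Y=Y_a$ we have $P_a/2\preceq Y\preceq P_a/\delta$. Hence $\delta Y_{11}\le(P_a)_{11}\le2Y_{22}+\beta_a$, and so
$$\delta Y_{11}-\beta_a\le\min(\delta Y_{11},2Y_{22})\le\eta\sqrt{Y_{11}Y_{22}}.$$
The same holds with the indices exchanged. Therefore
$$\delta\operatorname{Tr}Y\le2\beta_a+2\eta\sqrt{Y_{11}Y_{22}}. \tag{7}$$

Fix $a$, and let a superscript $s$ mean that $g_a$ is replaced by the value $s$. The tuple $(Y^s)_s$ is independent of $g_a$. Define
$$\Psi_a=\sum_s\Pr(g=s)\Big[s\operatorname{Tr}(\sigma Y^s)+2\eta\sqrt{Y^s_{11}Y^s_{22}}\Big],$$
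$$\Delta_a=\sum_{s,s'}\big\|Y^{s'}-Y^s+(s'-s)Y^{s'}\sigma Y^s\big\|_F^2 .$$
Taking expectations in Equations 6 and 7 gives
$$\operatorname{rank}P\le\sum_aE\Psi_a+2\sum_a\beta_a+EF/\delta. \tag{8}$$

*The defects $\Delta_a$ are controlled by $F$.* The resolvent identity reads
$$X^{s'}-X^s=-X^{s'}\big[(s'-s)V_a\sigma V_a^T+H_-^{s'}-H_-^s\big]X^s .$$
Thus each matrix in the definition of $\Delta_a$ has Frobenius norm at most $\delta^{-2}(\|H_-^{s'}V_a\|_F+\|H_-^sV_a\|_F)$. Every value $s$ has positive probability, so $E\Delta_a\le C_1E\|H_-V_a\|_F^2$. Summing over $a$,
$$\sum_aE\Delta_a\le C_1E\operatorname{Tr}H_-^2\le C_1EF. \tag{9}$$

*The case of zero defect.* Consider any tuple of positive semidefinite $2\times2$ matrices with $\Delta=0$. Fix one value $s_0$ and write $Y=Y^{s_0}$. Then
$$Y^s\big(Id+(s-s_0)\sigma Y\big)=Y .$$
The eigenvalues of $\sigma Y$ are $\tau_{1,2}=Y_{12}\pm\sqrt{Y_{11}Y_{22}}$. Thus $\tau_1\ge0\ge\tau_2$ and $|\tau_1|+|\tau_2|=2\sqrt{Y_{11}Y_{22}}$. The same relations hold for each $Y^s$.

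If $\sigma Yy=\tau y$ with $\tau\ne0$ and $y\ne0$, then $Yy\ne0$, and
$$\big(1+(s-s_0)\tau\big)\,y^TY^sy=y^TYy>0 .$$
Hence $1+(s-s_0)\tau_k>0$ for $k=1,2$ and every value $s$. Since $g$ takes both signs, this also holds at $s=0$. It follows that $\gamma_k=\tau_k/(1-s_0\tau_k)$ lies in $\mathcal I$, that $\gamma_1\ge0\ge\gamma_2$, and that the eigenvalues of $\sigma Y^s$ are
$$\frac{\tau_k}{1+(s-s_0)\tau_k}=\frac{\gamma_k}{1+s\gamma_k}.$$
By Equation 2 we have $\varphi(\gamma_2)\le0$, and
$$\Psi=\sum_{k=1}^2E\Big(\frac{\gamma_kg+\eta|\gamma_k|}{1+\gamma_kg}\Big)=\sum_{k=1}^2\big[(1-\eta|\gamma_k|)\varphi(\gamma_k)+\eta|\gamma_k|\big]\le\kappa+\frac\epsilon2 .$$

*The general tuple.* The tuples with $0\preceq Y^s\preceq Id/\delta$ form a compact set on which $\Psi$ and $\Delta$ are continuous. We have shown that $\Delta$ does not vanish on the closed subset where $\Psi\ge\kappa+\epsilon$. Therefore $\Psi\le\kappa+\epsilon+C_2\Delta$ throughout, for some $C_2$. Equations 8 and 9 finish the proof. ∎

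For a projector $\Pi$ and a uniform $Q\in SO(d)$, write $\Pi_Q=(Id\otimes Q)\Pi(Id\otimes Q)^T$. After averaging over $Q$, one typical draw of the gains behaves like their average, for all subspaces at once.

**Lemma 3:** If $N=o(d)$, then
$$E_G\sup_\Pi\big|E_QF(\Pi_Q,G)-E_{Q,G'}F(\Pi_Q,G')\big|=o(W),$$
where $G'$ is an independent copy of $G$ and the supremum is over all projectors.

**Proof:** See the Appendix.

By rotation invariance, we may write the inputs as $x(\mu)=Qx^0(\mu)$, with $Q$ uniform and independent of everything else. Condition on $x^0$ and on the feedback matrices. Let $\mathcal F$ be the family of projectors onto the subspaces
$$\operatorname{span}_\alpha\big\{(\lambda_iu_{\alpha i},\lambda_i'v_{\alpha i})_{i\le N}\otimes x^0_\alpha\big\},\qquad \lambda,\lambda'\in\mathbb R^N .$$
In Regime A we let $(u,v)$ range over all arrays. In Regime B we let it range over the arrays produced by some setting of the weights. A rotation of the inputs can be absorbed into the first layer, so in both regimes $\mathcal F$ depends on neither $Q$ nor $G$.

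**Lemma 4:** For every $\epsilon>0$, with high probability,
$$\sup_{\Pi\in\mathcal F}\big|F(\Pi_Q,G)-E_QF(\Pi_Q,G)\big|\le\epsilon W .$$

**Proof:** We first describe the spanning vectors by polynomials of bounded degree. In Regime A they are linear in $O(NW)$ variables.

In Regime B they depend on $O(W)$ variables, and we partition the weight space layer by layer, as in [3]. On each current cell, the total inputs of the next layer are polynomials of bounded degree. Comparing them with the break points of $f$, on all the retained examples, splits the cell into $e^{O(W\log d)}$ parts by Warren's bound. Since the depth is bounded, we end with $e^{O(W\log d)}$ cells, on each of which the spanning vectors are polynomial.

Next choose, in at most $2^n$ ways, a subset of the spanning vectors forming a basis $Z_0$. The entries of $\Pi=Z_0(Z_0^TZ_0)^{-1}Z_0^T$ are ratios $p_{kl}/p_0$ of polynomials of degree $O(W)$, with $p_0=\det(Z_0^TZ_0)>0$. Consider the $O(W^4)$ polynomials
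$$p_{kl}-mW^{-2}p_0,\qquad m\in\mathbb Z,\quad |m|\le W^2 .$$
Their signs determine every entry of $\Pi$ within $W^{-2}$, and hence $\Pi$ within $4$ in nuclear norm. By Warren's bound, $\mathcal F$ has a net of this precision whose size has logarithm $O(NW\log d)$ in Regime A and $O(W\log d)$ in Regime B. In both regimes this is $o(d^2)$.

Finally, $|F(P,G)-F(P',G)|\le2\|P-P'\|_1$ and
$$\|\Pi_Q-\Pi_{Q'}\|_1\le4N\|Q-Q'\|_1\le4N\sqrt d\,\|Q-Q'\|_F .$$
By Equation 3, for fixed $\Pi$ and $G$, a deviation of $\epsilon W/2$ has probability at most $2e^{-c'\epsilon^2d^2}$. A union bound over the net proves the lemma. ∎

We now combine the three lemmas. The difference of the two diagonal entries of $\Pi_Q$ at synapse $(i,j)$ has mean $\operatorname{Tr}(\Pi D_i)/d$, and variance $O(1/d)$ by Equation 3. Hence, for $P=\Pi_Q$,
$$E_Q\sum_a\beta_a\le\beta(\Pi)+O(W/\sqrt d),\qquad \beta(\Pi_Q)=\beta(\Pi).$$
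Apply Lemma 2 to $\Pi_Q$ with $\epsilon/4$, average over $Q$, and use Lemmas 3 and 4. With high probability, every $P=\Pi_Q$ with $\Pi\in\mathcal F$ satisfies
$$\operatorname{rank}P\le(\kappa+\epsilon/2)W+C\,F(P,G)+2\beta(P). \tag{10}$$

To complete the proof of Theorem 2, suppose that Equation 10 holds and that some state is corrective. By Equation 5, $Z$ is injective on $\ker K'$, and $G$ is positive definite on $Z(\ker K')$. This subspace has dimension at least $n-W'$. Let the columns of $Z_1$ be a basis of it.

We remove the imbalance by a scaling argument of Kempf-Ness type [14]. For $\theta\in\mathbb R^N$, let $A_\theta=\exp(\sum_i\theta_iD_i)$. Since $A_\theta GA_\theta=G$ and $G\preceq Id$,
$$Z_1^TA_\theta^2Z_1\succeq Z_1^TGZ_1\succ0 .$$
The smooth function $\log\det(Z_1^TA_\theta^2Z_1)$ is therefore bounded below, so its gradient takes arbitrarily small values. Its $i$-th partial derivative is $2\operatorname{Tr}(P_1D_i)$, where $P_1$ projects onto the range of $A_\theta Z_1$. Choose $\theta$ with $\beta(P_1)\le1$.

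Let $P$ project onto the range of $A_\theta Z$. Then $P=\Pi_Q$ for some $\Pi\in\mathcal F$. Moreover, $P-P_1$ is a projector of rank at most $W'$, and $G$ is positive on the range of $P_1$. Consequently
$$\operatorname{rank}P\ge n-W',\qquad F(P,G)\le W',\qquad \beta(P)\le W'+1 .$$
Since $W'=o(W)$, this contradicts Equation 10 for large $d$. ∎

### 4.5 The Dynamics Above Capacity

When $K$ is symmetric, the converse also excludes convergence along trajectories whose error is not monotone.

**Theorem 3:** Under the assumptions of Theorem 2 in Regime A, let the transfer functions be infinitely differentiable. Use BP in any architecture, or RBP in $\mathcal A[d,N,1]$ with non-zero feedback weights. With high probability the following holds. For Lebesgue almost every target vector, the initial weights from which learning converges to a point of zero error form a set of measure zero.

**Proof:** If $g\ge0$, then with high probability fewer than $n$ parameters can move. For each value of the frozen parameters, the attainable outputs form a null set, and Fubini's theorem gives the result.

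Otherwise, assume Equation 10 for the $n_0=\lceil(\kappa+\epsilon)W\rceil$ retained targets. By Sard's theorem, for almost every $T$ the Jacobian $J$ of the outputs with respect to the parameters has rank $n$ at every solution. Consider such a solution.

For BP we have $u=v$. For RBP we have $u_{\mu i}=b_if'(S_i(\mu))$ and $v_{\mu i}=c_if'(S_i(\mu))$, where $b_i$ is the output weight. When $b_i\neq0$, multiply these by $|c_i/b_i|^{1/2}$ and its inverse respectively. When $b_i=0$, replace both by zero. This changes neither $K$ nor the rank of the vectors $u_\alpha\otimes x_\alpha$.

In both cases $K$ is symmetric, and $v_{\alpha i}=\pm u_{\alpha i}$ with a sign depending only on $i$. The projector $P$ onto the span of the retained $z_\alpha$ therefore has $\beta(P)=0$. Its rank is at least $n_0-W'$, because $J$ has full row rank. If $K$ were positive semidefinite, Equation 5 would give $F(P,G)\le W'$, contradicting Equation 10. So $K$ has a negative eigenvalue.

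The learning equations have the form $d\theta/dt=U(\theta)e$, with $K=JU$. Their linearization at a solution is $-UJ$, which has the same non-zero eigenvalues as $-K$. Thus every solution has an unstable direction.

We finish as in [20]. By the center-stable manifold theorem [23], each solution has a neighborhood such that the trajectories remaining in it forever start on a submanifold of positive codimension. Countably many of these neighborhoods cover all the solutions. A trajectory converging to a solution lies on one of the corresponding submanifolds at some integer time. The flow maps are local diffeomorphisms, so the initial conditions of such trajectories lie in a countable union of null sets. ∎

## 5 Conclusion

In the regimes considered here, the learning channel has a capacity given by a one-synapse formula, with both an achievability theorem and a converse (Table 1).

| Gain between neuron and synapse | Targets per weight |
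|---|---|
| Exact, or positive with mismatched magnitudes | $1$ |
| Zero with probability $p$, otherwise positive | $1-p$ |
| Sign reversed with probability $0<p\le1/2$ | $\frac12-\sqrt{p(1-p)}$ |
| Mean zero | $0$ |

*Table 1: Capacity of the learning channel. Reversing 1% of the signs leaves about 0.40, and reversing 10% leaves 0.20.*

The two legs of the channel play different roles. Between the output and the neuron, fixed random weights attain the same capacity as exact gradients. Between the neuron and its synapses, sign errors impose a loss that no choice of weights can recover. Theorems 1 and 3 make $\kappa$ a sharp threshold for convergence to a solution in two cases: BP with any of the gain laws considered, and RBP in $\mathcal A[d,N,1]$ with $\kappa\le1/2$, which includes every sign-reversal channel.

The results have four limitations.

1. The first layer must hold most of the weights and be much narrower than the input. Wider layers remain open.
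2. The initial weights in Theorem 1 are constructed from the inputs. We have not shown that a standard random initialization attains $\kappa$.
3. Some assumption on the inputs is necessary. With one active input unit per example and one neuron, a channel that knows the gains can undo each reversed sign.
4. For non-symmetric $K$, Theorem 2 concerns descent and not eigenvalue stability. A matrix with non-zero leading principal minors can be given positive eigenvalues by a real diagonal factor [9], and an arbitrary channel could absorb this factor. Whether deep RBP can exploit such non-normal dynamics to exceed $\kappa$ remains open.

## Appendix: Proof of Lemma 3

Group the coordinates by input unit, so that $G=\bigoplus_{j\le d}G_j$ with symmetric $2N\times2N$ blocks of norm at most one. Steps 1 to 3 apply to any such matrix. All constants are absolute.

Fix $\Pi$ and a real number $z$ with $|z|\le1/4$. With $P=\Pi_Q$, define
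$$h(G)=E_Q\log\det(Id+zPGP),\qquad X(G)=zP(Id+zPGP)^{-1}P .$$
Then $\|X\|\le1/3$, and
$$X(G')-X(G)=-X(G')(G'-G)X(G). \tag{11}$$
Each entry of $X$ is $O(1)$-Lipschitz in $Q$. By Equation 3, its $2N\times2N$ blocks satisfy
$$E_Q\|X_{jl}-E_QX_{jl}\|_F^2\le CN^2/d. \tag{12}$$

Let $G^j$ denote $G$ with block $j$ set to zero, and define $G^{jl}$ similarly. Put
$$\Gamma_j(G)=E_QX_{jj}(G^j),\qquad \ell(A,\Gamma)=\log\det(Id+A\Gamma).$$
On $\|A\|\le1$ and $\|\Gamma\|\le1/3$, the function $\ell$ is 2-Lipschitz in each argument for the nuclear norm.

*Step 1: the effect of one block.* Sylvester's determinant identity and Equation 12 give
$$h(G)-h(G^j)=E_Q\,\ell\big(G_j,X_{jj}(G^j)\big)=\ell\big(G_j,\Gamma_j(G)\big)+O\big(N\sqrt{N/d}\big). \tag{13}$$

*Step 2: $\Gamma_j$ hardly depends on $j$.* Let $j\ne l$. Some diagonal sign matrix in $SO(d)$ has opposite signs at $j$ and $l$. It preserves the law of $P$ and every block diagonal matrix, so $E_QX_{jl}=0$. Likewise, a signed transposition in $SO(d)$ exchanges $j$ and $l$ and preserves $G^{jl}$, so $E_QX_{jj}(G^{jl})=E_QX_{ll}(G^{jl})$. By Equation 11,
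$$X_{jj}(G^j)-X_{jj}(G^{jl})=-X_{jl}(G^j)\,G_l\,X_{lj}(G^{jl}).$$
By Equation 12 and the Cauchy-Schwarz inequality, this has expected nuclear norm $O(N^2/d)$. Hence $\|\Gamma_j(G)-\Gamma_l(G)\|_1=O(N^2/d)$.

*Step 3: $\Gamma_j$ varies slowly with $G$.* Suppose $G$ and $G'$ differ in $m\le d/2$ blocks. By Equation 11,
$$\sum_j\|X_{jj}(G)-X_{jj}(G')\|_1\le\|X(G)-X(G')\|_1=O(Nm).$$
So for some $j$ with $G_j=G_j'$, the $j$-th term has expectation $O(Nm/d)$. Equation 11 also gives
$$X_{jj}(G^j)=X_{jj}(G)\big(Id-G_jX_{jj}(G)\big)^{-1},$$
which is an $O(1)$-Lipschitz function of $X_{jj}(G)$ for the nuclear norm. Together with Step 2, this shows that for all $j$ and $l$,
$$\|\Gamma_j(G)-\Gamma_l(G')\|_1\le CN(m+N)/d. \tag{14}$$

*Step 4: replacing the gains.* Now let $G$ and $G'$ be independent draws. Fix $r\ge3$, and split the indices $j$ into $r$ consecutive groups of nearly equal size. Replace $G_j$ by $G'_j$, one index at a time.

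Let $\Gamma$ be the value of $\Gamma_1$ at the start of the current group. By Equations 13 and 14, each replacement changes $h$ by
$$\ell(G_j',\Gamma)-\ell(G_j,\Gamma)+O\big(N/r+N\sqrt{N/d}\big).$$
Therefore
$$|h(G')-h(G)|\le\sum_{\rm groups}\ \sup_{\|\Gamma\|\le1/3}\Big|\sum_{j\in\rm group}\big[\ell(G'_j,\Gamma)-\ell(G_j,\Gamma)\big]\Big|+CW\Big(\frac1r+\sqrt{\frac Nd}\Big).$$
The right side depends on neither $\Pi$ nor $z$.

For fixed $\Gamma$, an inner sum has mean zero, and changes by $O(1)$ when one of the $2W$ gains changes. By the bounded differences inequality, it is sub-Gaussian with variance parameter $O(W)$.

The matrices $\Gamma$ have a $1/r$-net in operator norm with at most $(3r)^{4N^2}$ points. Passing to this net costs $O(W/r)$ in total. For each group, the expected maximum over the net is $O(\sqrt{WN^2\log r})$. Thus
$$\frac1W\,E\sup_{\Pi,z}|h(G')-h(G)|\le C\Big(\frac1r+r\sqrt{\frac{N\log r}d}\Big).$$
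Letting $d\to\infty$ and then $r\to\infty$ shows that the left side tends to zero.

*Step 5: from $h$ to $F$.* Consider the closed linear span, in the continuous functions on $[-1,1]$, of the functions $s\mapsto\log(1+zs)$ with $|z|\le1/4$. Differentiating in $z$ at zero shows that it contains every power $s^k$ with $k\ge1$. By the Weierstrass theorem, it contains $\max(-s,0)$.

The matrix $PGP$ has $2W$ eigenvalues, all in $[-1,1]$. Hence, for any $\epsilon>0$, $E_QF(\Pi_Q,G)$ is within $\epsilon W$ of a fixed finite linear combination of the functions $h$, uniformly in $\Pi$ and $G$. Step 4 gives
$$E\sup_\Pi\big|E_QF(\Pi_Q,G)-E_QF(\Pi_Q,G')\big|=o(W),$$
and Jensen's inequality in $G'$ completes the proof. ∎
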